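# Orthogonal Matching Pursuit Recovers Randomly Placed Decaying Signals from $(1+o(1))K$ Measurements on Every Incoherent Tight Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

With a Gaussian $m\times n$ matrix, orthogonal matching pursuit (OMP) recovers a $K$-sparse signal with geometrically decaying entries from barely more than $K$ measurements, provided $K\gg\ln n$. For general deterministic matrices, the known guarantees stop at $K$ of order $m/\ln n$. We close this gap for every unit-norm tight frame with $n\ge2m$ and coherence $o(1/\ln^2n)$. Suppose that the entries of the signal are placed at uniformly random positions, and that every subvector satisfies $\|x_S\|_1^2\le\Phi\|x_S\|_2^2$. If $\Phi=o(\sqrt m)$, then with high probability OMP recovers the signal in $K$ iterations for $K$ up to $(1-o(1))m$. The signs may be adversarial, and in that setting the order $\sqrt m$ cannot be improved. For randomly subsampled Fourier matrices, $(1+o(1))K$ iterations extend the result to $\Phi\le m/\mathrm{polylog}(n)$. The proofs rest on a new property of these frames: incoherence and restricted isometry survive, up to logarithmic losses, when a random set of almost $m$ columns is projected out.

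## 1. Introduction

Consider the reconstruction of a $K$-sparse signal $x$ from
$$y=Ax,\tag{1}$$
where $A$ is a real or complex $m\times n$ matrix with columns $a_1,\dots,a_n$. The standard greedy method for this task is OMP [1], stated as Algorithm 1. We write $P_\Lambda^\perp$ for the projector onto the orthogonal complement of the columns indexed by $\Lambda$.

> **Algorithm 1 (OMP).** Start with $\Lambda=\emptyset$ and $r=y$. While $r\ne0$:
> 1. add to $\Lambda$ an index $j$ maximizing $|a_j^*r|$;
> 2. set $r=P_\Lambda^\perp y$.
>
> Return the least squares solution supported on $\Lambda$.

Wen and Yu [2] showed how prior information on the magnitudes improves the guarantee of Tropp and Gilbert [3] for Gaussian matrices. We use their measure of disparity in the form
$$\|x_S\|_1^2\le\Phi\,\|x_S\|_2^2\quad\text{for every index set }S.\tag{2}$$
A flat signal has $\Phi=K$, whereas a geometrically decaying signal has bounded $\Phi$. For the latter, Wen, Zhang and Yu [4] proved that $(\sqrt K+O(\sqrt{\ln n}))^2$ Gaussian measurements suffice. This is essentially optimal when $K\gg\ln n$, because $K$ measurements are needed even if the support is known.

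The matrices in many applications are Fourier submatrices, chirps or other fixed pilot sequences. The arguments of [2, 4] do not apply to them, since they use the independence of the columns and the smallest singular value of a Gaussian matrix. The guarantees available for a general matrix with coherence $\mu$ are much weaker.

- For arbitrary supports, decay only relaxes the classical condition $\mu<1/(2K-1)$ to $\mu<1/K$ [5]. This confines $K$ to order $\sqrt m$.
- For geometric magnitudes with random signs, Schnass [6] proved that OMP succeeds when $K\mu^2\ln n$ is small. This is the closest earlier result. It does not need a tight frame, and it reaches $K$ of order $m/\ln n$ at best.
- The general bounds on the conditioning of random subdictionaries [7] also lose a logarithm. So do restricted isometry conditions of order $K$, such as the one for decaying signals in [8].

Basis pursuit cannot use the decay, since its success depends only on the support and the signs. In the proportional regime, its phase transition on many structured frames is the Gaussian one [9], which lies strictly below $K=m$.

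This paper shows that OMP reaches $K=(1-o(1))m$ on every sufficiently incoherent tight frame, when the signal decays and its positions are random. On such a signal, OMP selects the entries roughly in order of size, so it roughly projects out a random sequence of columns. We prove that the projected frame stays incoherent until almost all $m$ dimensions have been used.

Treating random Schur complements as a stochastic process is an idea from randomized elimination [10, 11]. The new ingredient is a fourth-moment estimate that controls every entry of the process. We also adapt the chaining argument of Rudelson and Vershynin [12] to martingales, using fixed nets in the spirit of [13].

## 2. Main Results

Throughout, $L=\ln n$ and $0<\epsilon\le1/2$. The symbols $C,c,C_0,C_1,\dots$ denote positive absolute constants, and the unnumbered ones may change from line to line. The matrix $A$ is a *unit-norm tight frame* if $\|a_i\|_2=1$ for all $i$ and $AA^*=(n/m)I$. Its coherence is $\mu=\max_{i\ne j}|a_i^*a_j|$. Our standing assumption is
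$$A\text{ is a unit-norm tight frame},\quad n\ge2m,\quad \mu\le\frac{\epsilon^{C_1}}{L^2},\quad K\le(1-\epsilon)m,\tag{3}$$
where $C_1$ is sufficiently large.

**Definition 1.** Let $\pi$ be a permutation of $\{1,\dots,n\}$ and let $\Phi\ge1$. The class $\mathcal X(\pi,K,\Phi)$ consists of the vectors that satisfy (2), vanish outside $\Omega=\{\pi(1),\dots,\pi(K)\}$, and obey
$$|x_{\pi(1)}|\ge\dots\ge|x_{\pi(K)}|>0.$$

We always take $\pi$ uniformly at random. This covers any fixed signal whose coordinates are shuffled. It also lets the values and signs be chosen after $A$ and $\pi$ have been seen.

**Theorem 1.** *Assume (3) and $\Phi\le\sqrt{\epsilon m}/400$. With probability at least $1-1/n$, OMP recovers every $x\in\mathcal X(\pi,K,\Phi)$ in exactly $K$ iterations.*

Thus the square-root bottleneck restricts only the disparity $\Phi$, while the sparsity may approach $m$.

Some randomness in the positions is necessary. When $m$ is a square, the union of the spike and Fourier bases contains $2\sqrt m$ linearly dependent columns, and signals on that support are not identifiable. The bound on $\Phi$ also has the right order. Recall that a frame is *equiangular* if $|a_i^*a_j|=\mu$ for all $i\ne j$.

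**Proposition 1.** *Let $A$ be an equiangular unit-norm tight frame with $n\ge2m$ and $m$ sufficiently large. Let $K=\lceil3/\mu\rceil$, so that $K\le5\sqrt m$. With probability at least $1-1/n$, there is an $x\in\mathcal X(\pi,K,K)$ for which the first index selected by OMP lies outside $\Omega$.*

A signal is *$\alpha$-strongly decaying* [8] if the ratio of consecutive sorted nonzero magnitudes is at least $\alpha>1$. Expanding $\|x_S\|_1^2$ shows that (2) then holds with
$$\Phi=1+2\sum_{j\ge1}\alpha^{-j}=\frac{\alpha+1}{\alpha-1}.$$
Letting $\epsilon$ tend to zero in Theorem 1 gives the following.

**Corollary 1.** *Fix $\alpha>1$. Consider any sequence of unit-norm tight frames with $n\ge2m$ and $\mu L^2\to0$. With probability tending to one, OMP recovers a randomly placed $\alpha$-strongly decaying signal in $K$ iterations, for $K$ up to $(1-o(1))m$. If $\mu=O(m^{-1/2})$ and $n$ is polynomial in $m$, this holds for $K\le m-m^{1-c}$.*

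The last case includes equiangular tight frames with $n\ge 2m$ and unions of mutually unbiased bases.

Much slower decay can be handled if OMP may take a few extra iterations, as in [14, 15]. For a Hermitian matrix $E$, let $\delta_s(E)$ be the maximum of $|v^*Ev|$ over $s$-sparse unit vectors $v$. Then $\delta_s(A^*A-I)$ is the usual restricted isometry constant.

**Theorem 2.** *Assume (3). Let $\nu\ge\mu L^{5/2}$ satisfy $\delta_s(A^*A-I)\le\nu\sqrt s$ for all $s\le\nu^{-2}$, and suppose that*
$$\Phi\le\frac{\epsilon^{C_1}}{m^2\nu^6L^5}.$$
*With probability at least $1-1/n$, OMP recovers every $x\in\mathcal X(\pi,K,\Phi)$ in at most $(1+\epsilon)K$ iterations.*

Restricted isometry is needed here only up to order $\nu^{-2}$, which can be much smaller than $K$.

**Corollary 2.** *Let $A$ consist of $m\le n/2$ distinct, uniformly random rows of an $n\times n$ Fourier or Hadamard matrix, scaled to have unit columns. Suppose that*
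$$m\ge\max\Big\{\frac K{1-\epsilon},\ \epsilon^{-C_2}\,\Phi L^{23}\Big\}.$$
*With probability at least $1-2/n$ over the rows and $\pi$, OMP recovers every $x\in\mathcal X(\pi,K,\Phi)$ in at most $(1+\epsilon)K$ iterations.*

As in the Gaussian case, the logarithms multiply $\Phi$ and not $K$. We have not optimized their exponent.

Flat signals, and signals with i.i.d. Gaussian nonzero entries, have $\Phi$ of order $K$, so the results above do not improve the known bounds for them. They are covered if disparity is created by power shaping [16], at the price of a dynamic range $\exp(\mathrm{polylog}\,n)$ for fixed $\epsilon$.

**Corollary 3.** *Let $A$ be the random matrix of Corollary 2, with $m\ge\epsilon^{-C_3}L^{24}$ and $K\le(1-\epsilon)m$. Let $\Pi$ be a uniformly random permutation matrix. Let $\Gamma$ be diagonal, with independent entries uniform on $\{1,2,4,\dots,2^{g-1}\}$, where $g=\lceil\epsilon^{-C_3}L^{23}\rceil$. For each fixed $K$-sparse $x$, OMP applied to $A$ and $y=A\Pi\Gamma x$ returns $\Pi\Gamma x$ with probability at least $1-3/n$.*

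The recovery guarantees all follow from one structural theorem. Put
$$S_t=\{\pi(1),\dots,\pi(t)\},\qquad q_t=\frac{1-t/m}{1-t/n},$$
and define the normalized Gram matrix of the projected frame and its deviation from the identity:
$$W_t=\big(a_i^*P_{S_t}^\perp a_j/q_t\big)_{i,j\notin S_t},\qquad E_t=W_t-I.$$

**Theorem 3.** *Assume (3). With probability at least $1-n^{-2}$, the columns indexed by $S_K$ are linearly independent, and the following hold for all $t\le K$:*

*(a)* $\max_{i,j}|(E_t)_{ij}|\le\epsilon^{-C_0}\mu\sqrt L$;

*(b)* $\delta_s(E_t)\le\epsilon^{-C_0}\big(\delta_s(E_0)+\mu\sqrt s\,L^{5/2}\big)$ *for every $s$ for which the right side is at most $1$.*

Part (a) also determines the noise amplification of least squares. The diagonal entry of $(A_\Omega^*A_\Omega)^{-1}$ at $i=\pi(K)$ equals $1/(q_{K-1}(W_{K-1})_{ii})$. By exchangeability and a union bound, with probability at least $1-1/n$ every diagonal entry equals
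$$\big(1+O(\epsilon^{-C_0}\mu\sqrt L)\big)/q_{K-1}.$$
This is the value predicted by the MANOVA law, which was observed numerically for deterministic frames in [17].

## 3. Proofs

Tightness gives $\sum_{j\ne i}|a_i^*a_j|^2=n/m-1$, and hence $\mu^2\ge1/(2m)$. In particular, (3) forces $\epsilon m$ and $n$ to be large. We use two standard inequalities.

- **Freedman's inequality** [18]. If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then it stays within $C(\sqrt{vL}+bL)$ of zero with probability at least $1-n^{-6}$.
- **Chernoff's bound** [19]. If variables in $[0,b]$ are independent or sampled without replacement, then their sum is at most twice its mean plus $5bL$, with probability at least $1-n^{-5}$.

Hoeffding's inequality also holds for sampling without replacement [19].

### 3.1. Useful lemmas

**Lemma 1.** *Let $x\in\mathcal X(\pi,K,\Phi)$ and $w=\lceil2\Phi\rceil$. Then $|x_{\pi(l+w)}|\le|x_{\pi(l)}|/2$ for every $l$.*

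*Proof.* By (2), $\|x_S\|_1\le\Phi\|x_S\|_\infty$ for all $S$. If the claim failed, $S=\{\pi(l),\dots,\pi(l+w)\}$ would violate this bound. ∎

The next lemma is a standard perturbation bound for the Cholesky factor.

**Lemma 2.** *Let $E$ be Hermitian of order at most $n$, with $\|E\|\le\delta\le c/L^2$. Let $I+E=R^*R$, where $R$ is upper triangular with positive diagonal. Then $\|R-I\|\le C\delta L$.*

*Proof.* Let $\mathrm{up}(X)$ be the strict upper triangle of $X$ plus half its diagonal. Recursive halving of the index set gives $\|\mathrm{up}(X)\|\le\ell\|X\|$ with $\ell=2+\log_2n$. The matrix $U=R-I$ satisfies $U=\mathrm{up}(E-U^*U)$, so $\|U\|\le\ell(\delta+\|U\|^2)$. When $4\ell^2\delta<1$, this excludes the value $\|U\|=2\ell\delta$. Continuity along $I+\theta E$, $0\le\theta\le1$, then gives $\|U\|<2\ell\delta$. ∎

**Lemma 3.** *Let $z_1,\dots,z_T$, with $T\le n$, be adapted random row vectors in $\mathbb C^n$ satisfying $\|z_t\|_\infty\le\gamma$. Suppose that, given the past, $z_t$ takes at most $n$ values. Put*
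$$U(v)=\sum_t|z_tv|^2,\qquad V(v)=\sum_t\mathbb E_{t-1}|z_tv|^2.$$
*For fixed $s\ge1$, with probability at least $1-n^{-6}$, every $v$ with $\|v\|_1\le\sqrt s$ satisfies*
$$|U(v)-V(v)|\le C\gamma\sqrt s\,L^2\,\big(1+U(v)+V(v)\big).$$

*Proof.* Let $\mathcal N_l$ be the set of averages of $4^l$ vectors chosen from $\{\pm2\sqrt s\,e_j,\ \pm2\mathrm i\sqrt s\,e_j:j\le n\}$. Then $|\mathcal N_l|\le(4n)^{4^l}$.

Along a given history, there are at most $n^2$ possible values $z$ of the vectors $z_t$. Write $v$ as the mean of a random element of $\mathcal N_0$, and average $4^l$ independent copies. By Hoeffding's inequality, some $v_l\in\mathcal N_l$ satisfies
$$|z(v-v_l)|\le\beta_l:=C\gamma\sqrt{sL}\,2^{-l}$$
for all these $z$.

Put $g_l(z)=(|zv_l|-\beta_l)_+$. Then $g_0=0$ and $|zv|-2\beta_l\le g_l(z)\le|zv|$. Hence $X_t=g_l(z_t)^2-g_{l-1}(z_t)^2$ obeys $|X_t|\le8\beta_l|z_tv|$, for every possible value of $z_t$.

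For each fixed pair in $\mathcal N_l\times\mathcal N_{l-1}$, the sequence $X_t$ is adapted. The inequality $e^{u-u^2/2}\le1+u+u^2/2$, valid for all real $u$, gives an exponential supermartingale. Consequently, with probability at least $1-2e^{-h}$,
$$\Big|\sum_t(X_t-\mathbb E_{t-1}X_t)\Big|\le\frac h\lambda+\frac\lambda2\sum_t\big(X_t^2+\mathbb E_{t-1}X_t^2\big).$$
Take $\theta=\gamma\sqrt sL$, $\lambda=\theta/\beta_l^2$ and $h=C4^lL$. A union bound covers all pairs and all $1\le l\le l_*=\lceil\log_2n\rceil$. Each level then contributes at most $C\theta(1+U+V)$.

The remainder after level $l_*$ is at most
$$4\beta_{l_*}\big(\sqrt{nU}+\sqrt{nV}\big)\le C\theta(1+U+V).$$
Summing over the levels proves the lemma. ∎

### 3.2. Proof of Theorem 3

**Step 1: the effect of one projection.** Write $d=m-t$ and $N=n-t$, and drop the index $t$. While the columns in $S_t$ are independent, tightness gives $W^2=(N/d)W$. Therefore
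$$E^2=(N/d-2)E+(N/d-1)I.\tag{4}$$
Since $N\ge2d$, it follows that $\|E\|\le N/d$, and that
$$\frac1N\|Ev\|_2^2\le\frac{1+|v^*Ev|}{d}\quad\text{for unit vectors }v.\tag{5}$$

Let $\eta=\max_{i,j}|E_{ij}|$, and suppose that $\eta\le1/4$. The next index $k=\pi(t+1)$ is uniform on the $N$ remaining indices. Since $W_{kk}>0$, its column is independent of the earlier ones. Put
$$\rho=\frac{q_t}{q_{t+1}}=1+\frac{N-d}{(d-1)N},\qquad c_k=\frac\rho{W_{kk}}.$$
By the Schur complement formula, $E_{t+1}$ is obtained by deleting row and column $k$ from $E+\Delta$, where
$$\Delta=(\rho-1)(I+E)-c_k\,Ee_ke_k^*E.\tag{6}$$

Average over $k$ and use (4). The multiples of $I$ of order $1/d$ cancel, leaving
$$\bar\Delta=\xi E+\zeta I-\frac1NEDE,\qquad D=\mathrm{diag}(c_k-1),\tag{7}$$
where $|\xi|\le C/d$, $|\zeta|\le C/d^2$ and $\|D\|\le C(\eta+1/d)$.

**Step 2: a stopping time.** Put $\mu_0=\mu/\sqrt\epsilon$, so that $1/d\le2\mu_0^2$. Use the weighted norms
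$$|f|_r=\Big(\frac dN\sum_j|f_j|^r\Big)^{1/r},$$
and let $\langle\cdot,\cdot\rangle$ be the inner product belonging to $|\cdot|_2$. Define
$$F=\max\big\{\mu_0^2,\ \max_i|Ee_i|_4^4\big\}.$$
Initially $\eta_0=\mu$ and $F_0=\mu_0^2$.

Let $\gamma=B'\mu_0\sqrt L$. Stop at the first time when $\eta>\gamma$ or $F>B\mu_0^2$, and at time $K$ at the latest. Here $B$, and then $B'$, will be chosen as fixed powers of $1/\epsilon$. We choose $C_1$ last, so that (3) implies $\gamma\le1/4$ and
$$C\gamma^2L\sqrt B/\epsilon\le\mu_0\tag{8}$$
for any constant $C$ that occurs below. Before stopping, (5) gives $|Ee_i|_2^2\le2$, and hence $F\le2\gamma^2$.

We will use the discrete Gronwall inequality three times. Since $\sum_{t<K}1/(m-t)\le\ln(1/\epsilon)$,
$$u_t\le a+\sum_{l<t}\frac{Cu_l}{m-l}\ \text{ for all }t\quad\Longrightarrow\quad u_t\le\epsilon^{-C}a.\tag{9}$$
All the martingales below are stopped at the time just defined. A martingale attached to particular indices is also stopped once one of them has been deleted.

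**Step 3: fourth moments.** Fix $i$. Let $f=Ee_i$, $g=\Delta e_i$ and $h_j=|f_j|^2f_j$. Then $|h|_2\le\gamma F^{1/2}$. By (6) and $1/d\le2F$,
$$|g|_4\le C\big(d^{-1/2}+|E_{ki}|\big)F^{1/4}.$$
Deleting an index and decreasing the weight $d/N$ can only reduce the norm. Expanding $|f+g|_4^4$ therefore shows that $|Ee_i|_4^4$ increases in one step by at most
$$Y=4\,\mathrm{Re}\langle h,g\rangle+C\big(1/d+|E_{ki}|^2\big)F.$$

By (7), the conditional mean of $g$ is $\xi f$ plus a vector of $|\cdot|_2$-norm at most $C\gamma/d$. By (5), $\mathbb E_k|E_{ki}|^2\le2/d$. Since $\gamma^2\le\mu_0\le F^{1/2}$, we obtain
$$\mathbb E_kY\le\frac{CF}d+\frac{C\gamma^2F^{1/2}}d\le\frac{CF}d.$$

The part of $Y$ that depends on $k$ is
$$Y'=-4c_k\,\mathrm{Re}\langle h,E_{ki}Ee_k\rangle+C|E_{ki}|^2F.$$
The Cauchy–Schwarz inequality gives $|Y'|\le C\gamma^2F^{1/2}$. Moreover, $\|E\|\le N/d$ gives
$$\mathbb E_k|\langle h,Ee_k\rangle|^2\le|h|_2^2/d,$$
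so $\mathbb E_k|Y'|^2\le C\gamma^4F/d$.

By Freedman's inequality and (8), the centered partial sums of $Y$ stay below $C\gamma^2\sqrt B\mu_0L/\epsilon\le\mu_0^2$, for all $i$. Up to and including the stopping time, it follows that
$$F_t\le2\mu_0^2+\sum_{l<t}\frac{CF_l}{m-l}.$$
By (9), $F_t\le2\epsilon^{-C}\mu_0^2$, where $C$ does not depend on $B$ or $B'$. Choose $B\ge2\epsilon^{-C}$.

**Step 4: individual entries.** By (5) and (7), $|\bar\Delta_{ij}|\le C(\eta+1/d)/d$. The increment $\Delta_{ij}-\bar\Delta_{ij}$ is bounded by $C\gamma^2$. Its conditional variance is at most
$$\frac CN\sum_k|E_{ik}|^2|E_{kj}|^2\le\frac{CF}d.$$
This is the purpose of Step 3: the variance is controlled by $B\mu_0^2$, with no factor $L$.

Freedman's inequality and (8) now give, up to and including the stopping time,
$$\eta_t\le C\mu_0\sqrt{BL/\epsilon}+\sum_{l<t}\frac{C\eta_l}{m-l}.$$
By (9), $\eta_t\le\gamma$ when $B'$ is large enough.

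We have used at most $2n^2$ martingales. Hence neither stopping threshold is exceeded, except with probability $2n^{-4}$. This proves (a).

**Step 5: sparse vectors.** Before stopping, let $z_{t+1}=\sqrt{c_k}\,e_k^*E_t$, padded with zeros. Afterwards let $z_{t+1}=0$. Then $\|z_t\|_\infty\le2\gamma$. Apply Lemma 3 for all $s\le n$ and $T\le K$, at a further cost of $n^{-4}$ in probability.

Fix $s$ as in (b), and assume inductively that $\delta_s(E_l)\le1$ for $l<t$. Let $v$ be an $s$-sparse unit vector supported outside $S_t$. With $U$ and $V$ summed over the first $t$ steps, (6) gives
$$v^*E_tv=v^*E_0v+\sum_{l<t}v^*\bar\Delta_lv-\big(U(v)-V(v)\big).$$

By (5), $V(v)\le C/\epsilon$. For $C_0$ large, the condition in (b) makes the coefficient $C\gamma\sqrt sL^2$ in Lemma 3 at most $1/2$. Thus $U(v)\le1+3V(v)$, and
$$|U(v)-V(v)|\le C\gamma\sqrt sL^2/\epsilon.$$
Also, (5) and (7) give
$$|v^*\bar\Delta_lv|\le\frac{C(\delta_s(E_l)+\gamma)}{m-l}.$$
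Take the maximum over $v$ and apply (9). This proves (b) at time $t$ and closes the induction. ∎

### 3.3. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Let $\gamma=\epsilon^{-C_0}\mu\sqrt L$ and $w=\lceil2\Phi\rceil\le3\Phi$. Condition on a set $S_t$ for which Theorem 3(a) holds at time $t$, and fix $j\notin S_t$. The numbers $|(E_t)_{jk}|$ lie in $[0,\gamma]$. By (5), their mean over $k$ is at most $\sqrt{2/(\epsilon m)}$.

Any $w$ later values of $\pi$ form a sample without replacement. Chernoff's bound and a union bound therefore show that, with probability at least $1-2n^{-2}$,
$$\sum_{i=l+1}^{\min(l+w,K)}|(E_t)_{j,\pi(i)}|\le2w\sqrt{\frac2{\epsilon m}}+5\gamma L\le\frac1{20}\tag{10}$$
for all $t\le l<K$ and all $j\notin S_t$. We work on this event together with that of Theorem 3.

We claim that every selected entry has magnitude greater than half the largest unselected magnitude. Suppose this has held so far, and let $\Lambda\subsetneq\Omega$ be the selected set. Let $t$ be maximal with $S_t\subseteq\Lambda$, and put
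$$J=\Lambda\setminus S_t,\qquad T=\Omega\setminus\Lambda,\qquad\tau=|x_{\pi(t+1)}|.$$
Thus $\tau$ is the largest unselected magnitude. The entries in $J$ exceed $\tau/2$ in magnitude, so Lemma 1 gives $J\subseteq\{\pi(t+1),\dots,\pi(t+w)\}$.

Write $E=E_t$. For $j\notin\Lambda$, the Schur complement formula gives
$$\frac{a_j^*r}{q_t}=x_j+(Ex_T)_j-E_{jJ}(I+E_{JJ})^{-1}(Ex_T)_J.$$
Splitting $x_T$ into blocks of $w$ consecutive ranks, Lemma 1 and (10) yield
$$\|Ex_T\|_\infty\le\frac1{20}\Big(\tau+\frac\tau2+\cdots\Big)=\frac\tau{10}.$$
Every row of $E$, restricted to $J$, has $\ell_1$ norm at most $1/20$. Hence
$$\Big|\frac{a_j^*r}{q_t}-x_j\Big|\le\frac\tau{10}\Big(1+\frac1{19}\Big)<\frac\tau4.$$
So the residual is nonzero, and the next selected index $j$ has $|x_j|>\tau/2$. This proves the claim. After $K$ iterations $\Lambda=\Omega$, and least squares returns $x$. ∎

*Proof of Proposition 1.* Let $G=A^*A$. We have $1/(2m)\le\mu^2\le1/m$. Also $n\le m^2$, because the matrices $a_ia_i^*$ are linearly independent.

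Put $j=\pi(K+1)$, and let $x_k=G_{kj}/\mu$ for $k\in\Omega$. These entries have modulus one, and $a_j^*y=K\mu\ge3$. For $i\in\Omega$,
$$a_i^*y=x_i+\sum_{k\in\Omega\setminus\{i\}}G_{ik}G_{kj}/\mu.$$
Given $i$ and $j$, the summands are sampled without replacement and have modulus $\mu$. By (4), their mean has modulus $(n/m-2)/(n-2)\le1/m$. Hoeffding's inequality gives, with probability at least $1-1/n$,
$$\max_{i\in\Omega}|a_i^*y|\le1+K/m+C\mu\sqrt{KL}<3.\qquad∎$$

### 3.4. Proof of Theorem 2

Work on the event of Theorem 3, and put $\nu_1=2\epsilon^{-C_0}\nu$. Then $\delta_s(E_t)\le\nu_1\sqrt s$ whenever the right side is at most $1$.

Let $p=\lceil C'\Phi L\rceil$, where $C'$ is large enough that Lemma 1 gives
$$|x_{\pi(l+p)}|\le n^{-3}|x_{\pi(l)}|.\tag{11}$$
Let $b=C''K\nu_1^2pL^2$, with $C''$ chosen below. Since $m\nu_1^2\ge1$, the hypothesis on $\Phi$ implies, for $C_1$ large,
$$b\le\epsilon K,\qquad \nu_1b\le\sqrt p,\qquad\delta:=6\nu_1\sqrt p\le c/L^2.\tag{12}$$

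Divide the run into epochs. At the start of an epoch, define $\Lambda,t,J,T,\tau$ as in Section 3.3, except that $\Lambda$ may now contain indices outside $\Omega$. Put
$$\sigma=\|x_T\|_2,\qquad\kappa=\|x_T\|_1^2/\sigma^2\le\Phi.$$
The epoch ends when the unselected part of $x$ has norm at most $\sigma/2$. Call a selected index $k$ *bad* if $|x_k|<|a_k^*r|/(2q_t)$ at the moment of its selection. Every selected index outside $\Omega$ is bad.

We prove by induction over the epochs that:

1. the residual stays nonzero during the epoch, and each selected index has $|a_k^*r|/q_t\ge\sigma/(20\sqrt\kappa)$;
2. the total number of bad indices is at most $b$.

**The state at the start of an epoch.** By the induction hypothesis, each earlier selection that is not bad has magnitude at least $\tau/(40\sqrt\Phi)$. By (11), at most $p$ such indices lie in $J$. Hence $|J|\le b+p$.

Let $\widetilde W=(a_i^*P_\Lambda^\perp a_j/q_t)_{i,j\notin\Lambda}$. This is the Schur complement of the block $J$ in $W_t$. For any set $H$ of at most $2p$ indices outside $\Lambda$, (12) gives
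$$\|\widetilde W_{HH}-I\|\le\nu_1\sqrt{2p}+2\nu_1^2(b+3p)\le\delta.\tag{13}$$

Write $x_T=x'+x''$, where $x'$ is the part on $\{\pi(t+1),\dots,\pi(t+p)\}$. By (11), $\|x''\|_1\le\sigma/n^2$. All entries of $\widetilde W$ and of its further Schur complements have modulus at most $2$. So $x''$ changes each normalized correlation by at most $2\sigma/n^2$.

**Size of the selected correlations.** Suppose that the epoch has not ended after fewer than $p$ selections. Let $u$ be the unselected part of $x'$, so that $\|u\|_2\ge\sigma/3$. Let $\widehat W$ be the current Schur complement of $\widetilde W$.

Apply (13) to the union of these selections and the support of $x'$. Taking a Schur complement does not decrease the smallest eigenvalue, so
$$(1-\delta)\|u\|_2^2\le u^*\widehat Wu\le\sqrt\kappa\,\sigma\,\|\widehat Wu\|_\infty.$$
After allowing for $x''$, the largest normalized correlation is at least $\sigma/(20\sqrt\kappa)$.

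**Length of the epoch and number of bad indices.** Let $k_1,\dots,k_h$ be the first $p$ selections of the epoch, or all of them if there are fewer. Let $\omega_l=a_{k_l}^*r/q_t$ at the moment when $k_l$ is selected.

Let $H$ consist of these indices, in this order, followed by the rest of the support of $x'$. Let $\widetilde W_{HH}=R^*R$ be the Cholesky factorization. Its trailing blocks factor the successive Schur complements, so
$$|\omega_l-R_{ll}(Rx'_H)_l|\le2\sigma/n^2.$$
Lemma 2, together with $\delta\ge1/n$, now gives
$$\sum_{l\le h}|\omega_l-x_{k_l}|^2\le C\delta^2L^2\sigma^2.\tag{14}$$

In particular, $\sum_l|\omega_l|^2\le4\sigma^2$. Since each $|\omega_l|\ge\sigma/(20\sqrt\kappa)$, we get $h\le1600\kappa<p$. So the epoch ends within these selections, which proves statement 1.

Each bad index contributes at least $\sigma^2/(1600\kappa)$ to (14). The epoch therefore contains at most $C\nu_1^2pL^2\kappa$ bad indices, where $C$ does not depend on $C''$.

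**Summing over epochs.** Let $T_1\supset\dots\supset T_e$ be the unselected supports at the starts of the epochs so far. Put $n_i=|T_i\setminus T_{i+1}|$ for $i<e$, and $n_e=|T_e|$. Since $\sigma_{i+1}\le\sigma_i/2$,
$$\sqrt{\kappa_j}=\frac{\|x_{T_j}\|_1}{\sigma_j}\le\sum_{i=j}^e2^{j-i}\sqrt{n_i}.$$
Young's convolution inequality gives $\sum_j\kappa_j\le4\sum_in_i\le4K$. This proves statement 2 when $C''$ is large enough.

Thus $\Omega\subseteq\Lambda$ after at most $K+b\le(1+\epsilon)K$ iterations. Each selected column had nonzero correlation with the residual, so the selected columns are linearly independent. Least squares therefore returns $x$. ∎

### 3.5. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* The matrix $A$ is a unit-norm tight frame. Hoeffding's inequality gives $\mu\le C\sqrt{L/m}$ with probability at least $1-n^{-2}$. Take $\nu=C'L^3/\sqrt m$ with $C'$ large.

The required restricted isometry bound is that of [12]. For sampling without replacement, it follows from Lemma 3 with $z_t$ the $t$-th row of $A$. Let $v$ be an $s$-sparse unit vector with $s\le\nu^{-2}$, and put
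$$D_t=\sum_{l\le t}|z_lv|^2-\frac tm.$$
Then
$$\mathbb E_t|z_{t+1}v|^2=\frac1m-\frac{D_t}{n-t}\le\frac2m.$$
So, with probability at least $1-n^{-4}$, all such $s$ and $v$ and all $t\le m$ satisfy
$$|D_t|\le CL^2\sqrt{s/m}+\frac1m\sum_{l<t}|D_l|.$$
Gronwall's inequality gives $|D_m|\le\nu\sqrt s$. For $C_2$ large, the hypothesis on $m$ implies both (3) and the condition on $\Phi$ in Theorem 2. ∎

*Proof of Corollary 3.* The nonzero magnitudes of $\Gamma x$ fall in a given interval $[2^j,2^{j+1})$ independently, each with probability at most $1/g$. At most $Kg\le n^2$ such intervals can be reached. By Chernoff's bound, with probability at least $1-n^{-3}$ each interval contains at most $M=2K/g+5L$ entries.

Consider a subvector of $\Gamma x$ with $\ell_2$ norm $\sigma$. Its entries larger than $\sigma/\sqrt M$ have $\ell_1$ norm at most $\sigma\sqrt M$. By a geometric sum, the others have $\ell_1$ norm at most $3\sigma\sqrt M$. Hence $\Gamma x$ satisfies (2) with $\Phi=16M$. For $C_3$ large, Corollary 2 applies to $\Pi\Gamma x$. ∎

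## 4. Conclusions

For randomly placed signals with sufficient decay, tightness and coherence $o(1/\ln^2n)$ are enough for OMP to succeed with $(1+o(1))K$ measurements when $n\ge2m$. With $K$ iterations and arbitrary signs, the disparity that all these frames tolerate has exact order $\sqrt m$. It remains open whether random signs raise this to order $m/\ln n$ for frames of coherence $O(m^{-1/2})$.
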